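# A ONE-STEP PROOF OF FULL-SEQUENCE CONVERGENCE FOR A MONITORED INEXACT PROXIMAL GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Eiamniran, Cholamjiak, and Yao proved that the iterates of their hybrid adaptive accelerated inexact proximal gradient method (HA-AIPG) have finite length and converge to a stationary point under the Kurdyka–Łojasiewicz (KL) property. We give a short, self-contained proof. Either an iteration halves the objective gap, or the KL inequality can be applied at a level above half of that gap. In both cases the step length is bounded by the decrease of one explicit function of the gap, and these bounds telescope. The proof needs neither the uniformized KL property nor a recursion between consecutive step lengths. It omits the continuity hypothesis of the original theorem and replaces boundedness by the existence of one accumulation point. The stationarity theorem and the convergence rates are also recovered.

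**Keywords.** Non-convex composite optimization, inexact proximal gradient method, Kurdyka–Łojasiewicz property, finite length.

**2020 Mathematics Subject Classification:** 90C26, 90C30, 65K05.

## 1. INTRODUCTION

Regularized estimation often leads to the composite problem

$$\min_{x\in\mathbb R^N}F(x):=g(x)+h(x),\tag{1.1}$$

with a smooth, possibly non-convex loss $g$ and a convex regularizer $h$. An extrapolated proximal-gradient step can increase $F$. Li and Lin [13] prevent this by comparing it with an ordinary proximal-gradient point $v_{k+1}$ computed from the current iterate $x_k$. Gu et al. [10] allow both points to be inexact. The HA-AIPG method of Eiamniran, Cholamjiak, and Yao [8] adds spectral trial steps, relaxation, and restarts.

The main theorem of that paper [8, Theorem 4.11] concerns summable proximal errors that also satisfy a relative-residual condition. It assumes that

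1. $F$ is a KL function;
2. $\{v_k\}$ is bounded;
3. $F(v_{k_j})\to F(\bar x)$ whenever a subsequence satisfies $v_{k_j}\to\bar x$.

It concludes that $\sum_k\|x_{k+1}-x_k\|<\infty$ and that $\{x_k\}$ and $\{v_k\}$ converge to the same stationary point.

The proof in [8] follows the scheme of [3, 5]. The KL inequality is first made uniform over the compact set of accumulation points. It is then combined with the arithmetic–geometric mean inequality to obtain a recursion

$$2a_k\le a_{k-1}+C\,[\varphi(s_k)-\varphi(s_{k+1})],\tag{1.2}$$

where $a_k=\|v_{k+1}-x_k\|$, $s_k$ is the objective gap at $v_k$, and $\varphi$ is the desingularizing function. This controls the reference steps. The actual steps are then treated by a two-iteration descent estimate, a second KL summation, and the Cauchy–Schwarz inequality.

We replace these stages by the single estimate

$$\|x_{k+1}-x_k\|\le M\,[\psi(r_k)-\psi(r_{k+1})],\qquad \psi(s)=4\sqrt s+2M\varphi(s/2),\tag{1.3}$$

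where $r_k$ is the objective gap at $x_k$ and $M$ is a constant. This estimate both keeps the iterates near a given accumulation point and bounds their total length. The contribution is this proof. The algorithm and its convergence theorem are due to [8], but no result of that paper is used.

## 2. PRELIMINARIES AND RELATED WORK

**2.1. Notation and preliminaries.** All norms are Euclidean. The following assumption is in force throughout.

**Assumption 2.1.** The function $g:\mathbb R^N\to\mathbb R$ has an $L$-Lipschitz gradient, $h:\mathbb R^N\to(-\infty,+\infty]$ is a proper lower semicontinuous convex function, and $F=g+h$ is bounded below.

We write $\partial F(x)=\nabla g(x)+\partial h(x)$, where $\partial h$ is the convex subdifferential. This agrees with the limiting subdifferential [15, Exercise 8.8(c) and Proposition 8.12]. A point $x$ is *stationary* if $0\in\partial F(x)$.

Two calculus facts will be needed. The first is Taylor's estimate

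$$|g(u)-g(x)-\langle\nabla g(x),u-x\rangle|\le\frac L2\|u-x\|^2.\tag{2.1}$$

The second is Fermat's rule: if $q$ is differentiable and $x$ minimizes $q+h$, then $-\nabla q(x)\in\partial h(x)$. It follows by comparing $x$ with $x+t(u-x)$, using convexity of $h$, and letting $t\downarrow0$.

**Definition 2.2.** For $\lambda>0$ and $\epsilon\ge0$, the set $\operatorname{prox}^{\epsilon}_{\lambda h}(y)$ consists of the points at which $h+\frac1{2\lambda}\|\cdot-y\|^2$ exceeds its minimum by at most $\epsilon$.

**Definition 2.3.** The *KL property* holds at $\bar x\in\operatorname{dom}\partial F$ if, for some $\delta,\nu>0$ and some $\varphi$,

$$\varphi'(F(x)-F(\bar x))\operatorname{dist}(0,\partial F(x))\ge1\tag{2.2}$$

for all $x$ with $\|x-\bar x\|<\delta$ and $0<F(x)-F(\bar x)<\nu$. Here $\varphi$ is continuous and concave on $[0,\nu)$, vanishes at $0$, and has a positive continuous derivative on $(0,\nu)$. We call $F$ a *KL function* if this holds throughout $\operatorname{dom}\partial F$.

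**2.2. Proofs based on a recursion.** The closest general results allow the subgradient bound to hold at an auxiliary point. Bonettini, Loris, Porta, Prato, and Rebegoldi [6, Theorem 1] pass from that point to the iterate by monotonicity of $\varphi'$, a device we also use. They work near one accumulation point. Their proof combines a recursion of type (1.2) with a joint induction on the two sequences and the partial sums.

The shortest earlier route known to us is the abstract theorem of Bonettini, Ochs, Prato, and Rebegoldi [7, Theorem 5]. It permits a general measure of progress, so it can avoid the second summation in [8]. Its proof still requires an analysis of the set of accumulation points, the uniformization lemma [5, Lemma 6], and (1.2). Uniformization is also used in the recent framework [17].

**2.3. One-step estimates.** Direct telescoping is the discrete form of Łojasiewicz's classical argument. It applies when the step controls the gradient at the *current* iterate; see [1] and [9, Theorem 5]. It also applies to exact proximal-point iterations, which are projections onto sublevel sets; see [4] and [12, Section 4]. Neither property is assumed for HA-AIPG.

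Several ingredients of (1.3) have precedents. The function $\max\{\varphi(s),\sqrt s\}$ occurs in a distance bound of Frankel, Garrigos, and Peypouquet [9, Theorem 3], where it is derived from (1.2). Case distinctions on the ratio of consecutive terms occur in the rate proofs of [2] and [9, Theorem 4]. Square roots of merit-function decreases measure progress in [11]. For power functions $\varphi$, the KL inequality is transferred from a proximal point to its base point through the forward–backward envelope in [16]. We are not aware of an earlier proof that uses the halving alternative to remove (1.2) from the convergence argument itself.

## 3. THE HA-AIPG FRAMEWORK

Fix $\lambda,c>0$. At iteration $k$, the method computes a reference point

$$v_{k+1}\in\operatorname{prox}^{\epsilon_k}_{\lambda h}\big(x_k-\lambda\nabla g(x_k)\big).\tag{3.1}$$

It then tests finitely many points on the segment between $v_{k+1}$ and an extrapolated spectral trial point. A tested point becomes $x_{k+1}$ only if

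$$F(x_{k+1})\le F(v_{k+1})\quad\text{and}\quad F(x_{k+1})\le F(x_k)-c\|x_{k+1}-x_k\|^2.\tag{3.2}$$

If none passes, the momentum is reset and

$$x_{k+1}=v_{k+1}.\tag{3.3}$$

Below, $\{x_k\}$ and $\{v_k\}$ are any sequences that satisfy (3.1) and, for each $k$, either (3.2) or (3.3). This covers every run of [8, Algorithm 1]. In both cases $F(x_{k+1})\le F(v_{k+1})$.

## 4. THEORETICAL ANALYSIS

**4.1. Algorithmic assumptions.** The first assumption is contained in [8, Assumption 4.1]. The second is [8, Assumption 4.9] and is not needed for stationarity.

**Assumption 4.1.** We have $x_0\in\operatorname{dom}h$, $0<\lambda<1/L$, $\epsilon_k\ge0$, and $\sum_k\epsilon_k<\infty$.

**Assumption 4.2.** For some $\tau\in[0,\frac1\lambda-\frac L2)$ and every $k$, there is $\xi_{k+1}\in\partial h(v_{k+1})$ such that

$$e_k:=\nabla g(x_k)+\frac1\lambda(v_{k+1}-x_k)+\xi_{k+1}\quad\text{satisfies}\quad\|e_k\|\le\tau\|v_{k+1}-x_k\|.$$

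**4.2. Stationarity.** The standard comparison of $F$ with its proximal model (see, for example, [14]) gives stationarity and the limiting value together. The following statement contains [8, Theorem 4.6].

**Theorem 4.3.** *Under Assumption 4.1, $F(x_k)$ has a finite limit $F_*$. Every accumulation point $x^*$ of $\{x_k\}$ is stationary and satisfies $F(x^*)=F_*$.*

*Proof.* Up to an additive constant, the function minimized in (3.1) is

$$Q_k(u)=g(x_k)+\langle\nabla g(x_k),u-x_k\rangle+\frac1{2\lambda}\|u-x_k\|^2+h(u).$$

By (2.1) and $L<1/\lambda$, we have $F\le Q_k\le F+\frac1\lambda\|\cdot-x_k\|^2$. Since $Q_k(v_{k+1})\le Q_k(u)+\epsilon_k$, it follows that

$$F(x_{k+1})\le F(v_{k+1})\le F(u)+\frac1\lambda\|u-x_k\|^2+\epsilon_k\qquad(u\in\mathbb R^N).\tag{4.1}$$

The choice $u=x_k$ shows that $F(x_k)+\sum_{j\ge k}\epsilon_j$ is finite and nonincreasing. It is bounded below, so $F(x_k)$ has a finite limit $F_*$. Along a subsequence converging to $x^*$, lower semicontinuity and (4.1) give

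$$F(x^*)\le F_*\le F(u)+\frac1\lambda\|u-x^*\|^2\qquad(u\in\mathbb R^N).$$

Taking $u=x^*$ gives $F(x^*)=F_*$. Moreover, $x^*$ minimizes $F+\frac1\lambda\|\cdot-x^*\|^2$, so it is stationary by Fermat's rule. $\square$

**4.3. Descent and selection estimates.** The square root of the objective decrease controls both steps and the subgradient.

**Lemma 4.4.** *Under Assumptions 4.1 and 4.2,*

$$F(x_{k+1})\le F(v_{k+1})\le F(x_k).\tag{4.2}$$

*With $\sigma_k:=\sqrt{F(x_k)-F(x_{k+1})}$, there is a constant $M>0$ such that, for all $k$,*

$$\max\big\{\|x_{k+1}-x_k\|,\ \|v_{k+1}-x_k\|,\ \operatorname{dist}(0,\partial F(v_{k+1}))\big\}\le M\sigma_k.\tag{4.3}$$

*Proof.* Put $d=v_{k+1}-x_k$ and $b=\frac1\lambda-\frac L2-\tau>0$. By (2.1) and the subgradient inequality for $h$,

$$F(v_{k+1})-F(x_k)\le\langle\nabla g(x_k)+\xi_{k+1},d\rangle+\frac L2\|d\|^2=\Big\langle e_k-\frac d\lambda,d\Big\rangle+\frac L2\|d\|^2\le-b\|d\|^2.$$

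Since $F(x_{k+1})\le F(v_{k+1})$, this gives (4.2) and $\|d\|\le\sigma_k/\sqrt b$. The step $x_{k+1}-x_k$ either equals $d$ or, by (3.2), has norm at most $\sigma_k/\sqrt c$. Finally, $\partial F(v_{k+1})$ contains

$$\nabla g(v_{k+1})+\xi_{k+1}=\nabla g(v_{k+1})-\nabla g(x_k)+e_k-\frac d\lambda,$$

whose norm is at most $(L+\tau+1/\lambda)\|d\|$. Thus (4.3) holds with $M=\max\{c^{-1/2},\,b^{-1/2},\,(L+\tau+1/\lambda)b^{-1/2}\}$. $\square$

**4.4. Full-sequence convergence under the KL property.**

**Theorem 4.5.** *Let Assumptions 4.1 and 4.2 hold, and let $x^*$ be an accumulation point of $\{v_k\}$ or of $\{x_k\}$. Then $x^*$ is stationary. If $F$ has the KL property at $x^*$, then*

$$\sum_{k=0}^\infty\|x_{k+1}-x_k\|<\infty,\qquad x_k\to x^*,\qquad v_k\to x^*.$$

A bounded sequence has an accumulation point, and a KL function has the KL property at every stationary point. Hence this theorem contains [8, Theorem 4.11].

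*Proof.* Since $F(x_k)$ converges, $\sigma_k\to0$. By (4.3), $v_{k+1}-x_k\to0$, so the two sequences have the same accumulation points. Theorem 4.3 and (4.2) now show that $x^*$ is stationary and that

$$r_k:=F(x_k)-F(x^*)\downarrow0,\qquad \sigma_k^2=r_k-r_{k+1}\le r_k.$$

Take $\delta,\nu,\varphi$ from Definition 2.3 at $x^*$, and set

$$\psi(s)=4\sqrt s+2M\varphi(s/2),\qquad E_k=\|x_k-x^*\|+M\psi(r_k).$$

On $[0,\nu)$, the function $\psi$ is nonnegative, continuous, and concave, with $\psi(0)=0$. We can therefore choose $m$ with $r_m<\nu$ and $E_m<\delta$.

Let $k\ge m$ satisfy $E_k<\delta$. If $r_k>0$, we claim that

$$\sigma_k\psi'(r_k)=\frac{2\sigma_k}{\sqrt{r_k}}+M\sigma_k\varphi'(r_k/2)\ge1.\tag{4.4}$$

If $r_{k+1}\le r_k/2$, then $\sigma_k^2\ge r_k/2$, and the first summand is at least $1$. Otherwise, (4.2) and (4.3) give

$$\frac{r_k}2<F(v_{k+1})-F(x^*)<\nu,\qquad\|v_{k+1}-x^*\|\le\|x_k-x^*\|+M\sqrt{r_k}\le E_k<\delta.$$

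So (2.2) applies at $v_{k+1}$. By (4.3) and because $\varphi'$ is nonincreasing, it yields $M\sigma_k\varphi'(r_k/2)\ge1$. This proves the claim.

Multiplying (4.4) by $\sigma_k$ and using concavity gives

$$\sigma_k\le\psi'(r_k)(r_k-r_{k+1})\le\psi(r_k)-\psi(r_{k+1}).$$

Hence, by (4.3),

$$\|x_{k+1}-x_k\|\le M\,[\psi(r_k)-\psi(r_{k+1})].\tag{4.5}$$

This also holds if $r_k=0$, since both sides then vanish.

By the triangle inequality, (4.5) implies $E_{k+1}\le E_k<\delta$. By induction, (4.5) holds for all $k\ge m$, and summation gives

$$\sum_{j\ge k}\|x_{j+1}-x_j\|\le M\psi(r_k)\qquad(k\ge m).\tag{4.6}$$

Thus $\{x_k\}$ has finite length and converges to its accumulation point $x^*$. Since $v_{k+1}-x_k\to0$, also $v_k\to x^*$. $\square$

The same estimates give the three rate regimes of [8, Corollary 4.12], together with the usual rates for the iterates.

**Corollary 4.6.** *In Theorem 4.5, let $\varphi(s)=\frac C{1-\theta}s^{1-\theta}$ with $C>0$ and $\theta\in[0,1)$.*

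1. *If $\theta=0$, then $x_k=v_k=x^*$ for all large $k$.*
2. *If $0<\theta\le1/2$, then $F(v_k)-F_*$ and $\|x_k-x^*\|$ are $O(q^k)$ for some $q\in(0,1)$.*
3. *If $1/2<\theta<1$, then $F(v_k)-F_*=O\big(k^{-1/(2\theta-1)}\big)$ and $\|x_k-x^*\|=O\big(k^{-(1-\theta)/(2\theta-1)}\big)$.*

*Proof.* If some $r_k$ vanishes, then (4.3) shows that both sequences eventually equal $x^*$. So assume that all $r_k$ are positive. For $\theta=0$, applying (2.2) at $v_{k+1}$ would give $CM\sigma_k\ge1$ for all large $k$, contradicting $\sigma_k\to0$.

For $\theta>0$, put $\vartheta=\max\{\theta,1/2\}$ and $A=2+2^\theta MC$. Then $\psi'(s)\le As^{-\vartheta}$ for small $s>0$, so (4.4) gives

$$r_k-r_{k+1}\ge A^{-2}r_k^{2\vartheta}$$

for all large $k$. If $\theta\le1/2$, this reads $r_{k+1}\le(1-A^{-2})r_k$. If $p:=2\theta-1>0$, convexity of $s\mapsto s^{-p}$ gives

$$r_{k+1}^{-p}-r_k^{-p}\ge p\,r_k^{-2\theta}(r_k-r_{k+1})\ge pA^{-2},$$

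so $r_k=O(k^{-1/p})$. To finish, note that $0\le F(v_{k+1})-F_*\le r_k$ by (4.2), and that $\|x_k-x^*\|\le M\psi(r_k)=O(r_k^{1-\vartheta})$ by (4.6). $\square$

**4.5. Summary of the convergence argument.** The KL inequality at $v_{k+1}$ bounds $\sigma_k\varphi'(r_{k+1})$ from below. Direct telescoping needs the derivative at $r_k$ instead. The recursion (1.2) handles this mismatch by coupling two iterations. Inequality (4.4) handles it within one iteration: either $r_{k+1}$ may be replaced by $r_k/2$, or the decrease is so large that the square-root term suffices.

Table 1 lists the stages that are removed. The results in [6, 7] also allow errors and parameters not considered here, so the table compares only the structure of the proofs.

TABLE 1. Stages of the finite-length proofs

| Stage | [8] | [6] | [7] | Theorem 4.5 |
|---|---|---|---|---|
| Compact set of accumulation points and uniformized KL lemma | yes | no | yes | no |
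| Recursion of type (1.2) | yes | yes | yes | no |
| Second KL summation for the actual steps | yes | no | no | no |
| Induction to remain near one point | none | on two sequences and partial sums | none | $E_{k+1}\le E_k$ |

## 5. CONCLUSION

The convergence theorem for HA-AIPG follows from the model comparison (4.1), the bound (4.3), and the halving alternative (4.4). The only outside facts needed are Taylor's estimate and Fermat's rule. The KL property is required at a single accumulation point, and convergence of the objective values to the value at that point is proved rather than assumed. Since the construction of the trial points is never used, the proof applies to any method that satisfies the same assumptions and uses the safeguard of Section 3.

## REFERENCES

Where an arXiv identifier is given, theorem numbers refer to that version.

[1] P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16(2):531–547, 2005.

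[2] H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Mathematical Programming*, 116:5–16, 2009.

[3] H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems: Proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods. *Mathematical Programming*, 137:91–129, 2013.

[4] J. Bolte, A. Daniilidis, O. Ley, and L. Mazet. Characterizations of Łojasiewicz inequalities: Subgradient flows, talweg, convexity. *Transactions of the American Mathematical Society*, 362(6):3319–3363, 2010.

[5] J. Bolte, S. Sabach, and M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Mathematical Programming*, 146:459–494, 2014.

[6] S. Bonettini, I. Loris, F. Porta, M. Prato, and S. Rebegoldi. On the convergence of a linesearch based proximal-gradient method for nonconvex optimization. *Inverse Problems*, 33(5):055005, 2017. arXiv:1605.03791.

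[7] S. Bonettini, P. Ochs, M. Prato, and S. Rebegoldi. An abstract convergence framework with application to inertial inexact forward–backward methods. *Computational Optimization and Applications*, 84:319–362, 2023. arXiv:2302.07545.

[8] N. Eiamniran, P. Cholamjiak, and J.-C. Yao. A hybrid adaptive restart framework for accelerated inexact proximal gradient methods in non-convex optimization. *Journal of Decision Making and Healthcare*, accepted September 2026.

[9] P. Frankel, G. Garrigos, and J. Peypouquet. Splitting methods with variable metric for Kurdyka–Łojasiewicz functions and general convergence rates. *Journal of Optimization Theory and Applications*, 165(3):874–900, 2015. arXiv:1405.1357.

[10] B. Gu, D. Wang, Z. Huo, and H. Huang. Inexact proximal gradient methods for non-convex and non-smooth optimization. In *Proceedings of the Thirty-Second AAAI Conference on Artificial Intelligence*, 2018.

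[11] C. Kanzow and L. Lehmann. Convergence of nonmonotone proximal gradient methods under the Kurdyka–Łojasiewicz property without a global Lipschitz assumption. arXiv:2411.12376, 2024.

[12] A. S. Lewis and T. Tian. Identifiability, the KL property in metric spaces, and subgradient curves. arXiv:2205.02868, 2022.

[13] H. Li and Z. Lin. Accelerated proximal gradient methods for nonconvex programming. In *Advances in Neural Information Processing Systems 28*, pages 379–387, 2015.

[14] Y. Nesterov. Gradient methods for minimizing composite functions. *Mathematical Programming*, 140:125–161, 2013.

[15] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, Berlin, 1998.

[16] A. Themelis, L. Stella, and P. Patrinos. Forward-backward envelope for the sum of two nonconvex functions: Further properties and nonmonotone linesearch algorithms. *SIAM Journal on Optimization*, 28(3):2274–2303, 2018.

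[17] J. Xu, G. Li, and T. K. Pong. Kurdyka–Łojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: Bundle, quadratic penalty, and moving balls approximation methods. arXiv:2610.26263, 2026.
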